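# LOCAL LAGRANGE MULTIPLIERS AND THE EXISTENCE OF PENALTIES IN VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

UDC 517.98 + 519.85

Suppose that $U$ is a nonempty convex set in a real vector space $X$, and that $Y$ is a nonzero $K$-space (Dedekind complete vector lattice) with universal completion $E$ and Boolean algebra of band projections $\mathfrak B$. Given affine operators $H_1,\dots,H_m:U\to Y$, convex operators $F,G_1,\dots,G_n:U\to Y$, and an integer $0\le p\le m$, we study the program

$$x\in U;\quad H_kx=0\ (k\le p),\quad H_kx\le0\ (k>p),\quad G_lx\le0\ (l\le n);\quad Fx\to\inf .$$

Its *residual* is the operator

$$Rx=\bigvee_{k\le p}|H_kx|\ \vee\ \bigvee_{k>p}H_kx\ \vee\ \bigvee_{l}G_lx\ \vee\ 0 .$$

A point $x\in U$ is *admissible* if $Rx=0$. An admissible $x^*$ is a *solution* if $Fx^*\le Fx$ for all admissible $x$. An operator $P:U\to E_+$ is a *penalty for* $e\in Y$ if $Fx+Px\ge e$ on $U$. The main case is $e=Fx^*$; other choices of $e$ correspond to approximate and generalized solutions.

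Kutateladze and Fel'dman [1, Propositions 3 and 4] proved that $R$ is a penalty exactly when there are Lagrange multipliers formed from operators $0\le\alpha\le I$ with sum at most $I$. They left open the question of conditions of Slater type for the existence of a penalty. Under Slater and general position conditions, multipliers were subsequently obtained in the class of arbitrary linear operators, positive for inequalities [2]–[4]. Such operators may mix the bands of $Y$, and they need not make any multiple of $R$ a penalty.

There is an evident necessary condition for multipliers that preserve bands. Call $e\in Y$ a *stratified bound* if

$$bRx=0\ \Longrightarrow\ bFx\ge be\qquad(x\in U,\ b\in\mathfrak B).$$

Call an admissible $x^*$ a *stratified solution* if $Fx^*$ is a stratified bound. In general this is more than being a solution.

In this note we determine what this necessary condition yields. Suppose that the constraints are *regular*. This is a condition of Slater type, defined in §2, which requires neither strictness nor surjectivity of the affine constraints. Then every stratified bound has band-preserving multipliers and a corresponding penalty (Theorem 1). If the affine constraints have finite rank $d\ge1$, their multipliers can be taken to be differential operators of order at most $d-1$ in one fixed derivation of $E$. This order is sharp unless $Y$ is locally one-dimensional (Theorem 2).

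We then return to the penalty of [1]. We give a criterion for a multiple of $R$ to be a penalty in a regular program, and describe the spaces in which this holds for every stratified bound (Theorems 3 and 4). In particular, if $Y$ is a Dedekind complete Banach lattice and Robinson's condition holds, then an admissible point minimizes $F+\tau R$ for some number $\tau\ge0$ if and only if it is a stratified solution.

The closest earlier work is that of Kutateladze on the operator Farkas lemma and the polyhedral Lagrange principle [5]–[7]. We take from it both the bandwise hypothesis and the use of Boolean valued models. The case of strictly satisfiable inequalities alone follows from the formula for the subdifferential of a maximum [1], [4], and we do not claim it as new.

The difficulty lies in equations, explicit or implicit. Let $Y=L^\infty(0,1)$ and $U=\mathbb R^2$, take the single equation $(Hx)(t)=x_1+x_2t=0$, and let $(Fx)(t)=-x_2$. Since $Hx$ vanishes on a set of positive measure only for $x=0$, the origin is a stratified solution. No measurable $\alpha$ satisfies $F+\alpha H\ge0$, whereas $F+\frac d{dt}H=0$. Both operators are dominated by the $Y$-seminorm $(|x_1|+|x_2|)\mathbf 1$. Thus Theorem 1 of [5], which asserts the existence of orthomorphism multipliers for dominated linear systems, needs a further hypothesis (take $A_1=H$, $A_2=-H$, $B=-F$). We do not use that theorem.

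**1.** We begin with two scalar propositions and the rules for passing from them to operators.

Let $\Bbbk$ be a subfield of $\mathbb R$. We use three classical facts.

- An additive function $\mathbb R\to\mathbb R$ that is bounded above on an open interval is multiplication by a number.
- An open or closed midpoint convex set in $\mathbb R^N$ is convex.
- A real-valued $\Bbbk$-sublinear function on a vector space over $\Bbbk$ majorizes a $\Bbbk$-linear one. The usual proof of the Hahn–Banach theorem applies, since it needs only the completeness of the range.

Let $\Omega$ be a nonempty $\Bbbk$-convex set in a vector space over $\Bbbk$. Let $h_k:\Omega\to\mathbb R$ be $\Bbbk$-affine, let $f,g_l:\Omega\to\mathbb R$ be $\Bbbk$-convex, and let $e\in\mathbb R$. Define $r$ from $h=(h_k)$ and $g=(g_l)$ by the formula for $R$, and put

$$C=\{x:r(x)=0\},\qquad J=\{k:h_k=0\text{ on }C\},\qquad h_J=(h_k)_{k\in J}.$$

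Thus $J$ contains all $k\le p$. A *scalar multiplier* consists of numbers $\beta_l\ge0$ and $\Bbbk$-linear functions $\varphi_k:\mathbb R\to\mathbb R$ such that $\varphi_k$ is multiplication by a nonnegative number for $k\notin J$, and

$$f+\sum_k\varphi_k\circ h_k+\sum_l\beta_lg_l\ge e\quad\text{on }\Omega. \tag{1}$$

A point $x_0\in C$ is *regular* if $g_l(x_0)<0$ for all $l$ and the cone

$$S=\{t(h(x)-h(x_0)):x\in\Omega,\ 0<t\in\Bbbk\}$$

is symmetric. In that case $S$ is a $\Bbbk$-subspace of $\mathbb R^m$.

**Proposition 1.** (a) *If $f+\lambda r+\sum_{k\in J}|\psi_k\circ h_k|\ge e$ for some $\lambda\ge0$ and $\Bbbk$-linear $\psi_k:\mathbb R\to\mathbb R$, then a scalar multiplier exists. If all $\psi_k=0$, each $\varphi_k$ can be taken to be multiplication by a number $\alpha_k$, with $\alpha_k\ge0$ for $k>p$ and $\sum|\alpha_k|+\sum\beta_l\le\lambda$.*

(b) *If there is a regular point and $f\ge e$ on $C$, then a scalar multiplier exists.*

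(c) *Suppose that there is a regular point and that either $\Bbbk=\mathbb R$ and $f\ge e$ on $C$, or*

$$\forall\varepsilon>0\ \ \exists\delta>0\ \ \forall x\in\Omega\quad\big(r(x)<\delta\Rightarrow f(x)\ge e-\varepsilon\big). \tag{2}$$

*Then $f+\lambda r\ge e$ for some $\lambda\ge0$.*

*Proof.* (a) We use the Mazur–Orlicz construction, as in [8]. Define on $\mathbb R^m\times\mathbb R^n$ the $\Bbbk$-sublinear function

$$q(z,w)=\lambda\max\{|z_k|\ (k\le p),\ z_k\ (k>p),\ w_l\ (l\le n),\ 0\}+\sum_{k\in J}|\psi_k(z_k)|.$$

It is increasing in $w$, and $f+q(h,g)\ge e$. Put

$$\sigma(\zeta)=\inf\{q(\zeta+t(h(x),g(x)))+t(f(x)-e):x\in\Omega,\ 0\le t\in\Bbbk\}.$$

Then $-q(-\zeta)\le\sigma(\zeta)\le q(\zeta)$, and $\sigma$ is positively homogeneous over $\Bbbk$. It is subadditive: pairs $(t,x)$ and $(t',x')$ with $t+t'>0$ combine into the pair $(t+t',(tx+t'x')/(t+t'))$.

Take a $\Bbbk$-linear $\Lambda\le\sigma$. The choice $\zeta=-(h(x),g(x))$, $t=1$ gives $f+\Lambda(h,g)\ge e$. The function $q$ vanishes on the negative half-axes of the variables $w_l$ and $z_k$, $k\notin J$. Since $\Lambda\le q$, the corresponding components of $\Lambda$ are increasing, and hence are multiplications by nonnegative numbers. If all $\psi_k=0$, this applies to every $k>p$, and moreover $|\Lambda\zeta|\le\lambda\|\zeta\|_\infty$. This gives the last assertion.

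(b) Let $x_0$ be regular. For each $k\notin J$ choose a point of $C$ at which $h_k<0$, and let $x_1$ be the arithmetic mean of these points and $x_0$. Let $u$ be the vector function with components $h_k$ ($k\notin J$) and $g_l$. Then $h_J(x_1)=0$, and all components of $u(x_1)$ are negative.

Write $x_1=sx_0+(1-s)y$, where $y\in\Omega$ and $s\in(0,1]$ is rational. Since

$$h(sx+(1-s)y)-h(x_1)=s(h(x)-h(x_0)),$$

the $\Bbbk$-cone generated by $h(\Omega)-h(x_1)$ contains $S$. It is also contained in $S$. Hence

$$V=\{th_J(x):x\in\Omega,\ 0<t\in\Bbbk\}$$

is the projection of $S$ to $\mathbb R^J$, and so is a $\Bbbk$-subspace.

Consider the set of pairs $(z,a)$ such that $z>u(x)$ componentwise and $a>f(x)-e$ for some $x\in\Omega$ with $h_J(x)=0$. It is nonempty, open and midpoint convex, and it misses the origin. Separation gives a nonzero pair $(\gamma,\gamma_0)\ge0$ such that

$$\gamma\cdot u(x)+\gamma_0(f(x)-e)\ge0\quad\text{whenever }h_J(x)=0.$$

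Substitution of $x_1$ shows that $\gamma_0>0$, and we take $\gamma_0=1$. The function $f_1=f-e+\gamma\cdot u$ is then $\Bbbk$-convex, and it is nonnegative where $h_J=0$. For $z\in V$ put

$$\sigma(z)=\inf\{tf_1(x):x\in\Omega,\ 0<t\in\Bbbk,\ th_J(x)=z\}.$$

If $th_J(x)=z$ and $t'h_J(x')=-z$, convexity gives $tf_1(x)+t'f_1(x')\ge0$. Thus $\sigma$ is finite. It is $\Bbbk$-sublinear, as in (a). Take a $\Bbbk$-linear $\Lambda\le\sigma$ and extend it $\Bbbk$-linearly to $\mathbb R^J$. Then $f_1-\Lambda\circ h_J\ge0$, which is (1).

(c) Let $Q$ be the set $\{(h(x),w,a):x\in\Omega,\ w\ge g(x),\ a\ge f(x)\}$ in the first case, and its closure in the second. In both cases $Q$ is convex. By hypothesis, the value of the program

$$(z,w,a)\in Q;\quad z_k=0\ (k\le p),\quad z_k\le0\ (k>p),\quad w\le0;\quad a\to\inf \tag{3}$$

is at least $e$.

Let $Q_0$ be the projection of $Q$ to $\mathbb R^m$. The set $Q_0-h(x_0)$ lies in the real span of $S$, and the convex cone it generates contains $S=-S$. So this cone equals that span, and $h(x_0)\in\operatorname{ri}Q_0$. Since $\operatorname{ri}Q$ projects onto $\operatorname{ri}Q_0$, some point of $\operatorname{ri}Q$ has $z=h(x_0)$. Moving it toward $(h(x_0),g(x_0),f(x_0))$, we obtain a point of $\operatorname{ri}Q$ admissible in (3).

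A finite-dimensional convex program with finite value, affine constraints, and an admissible point in the relative interior of its domain has a Kuhn–Tucker vector [9, Theorem 28.2]. Hence $f+\sum\alpha_kh_k+\sum\beta_lg_l\ge e$ with $\alpha_k\ge0$ for $k>p$ and $\beta_l\ge0$. Take $\lambda=\sum|\alpha_k|+\sum\beta_l$. ∎

The next proposition belongs to differential algebra. For its first part in finite transcendence degree see [10]. The second part is the classical Wronskian argument.

**Proposition 2.** *Let $\Bbbk$ be a real closed subfield of $\mathbb R$. There is a derivation $D:\mathbb R\to\mathbb R$ with kernel $\Bbbk$. If $V\subset\mathbb R^N$ is a $\Bbbk$-subspace of $\Bbbk$-dimension at most $d<\infty$, then every $\Bbbk$-linear $\Lambda:V\to\mathbb R$ has the form*

$$\Lambda z=\sum_{k=1}^N\sum_{j=0}^{d-1}c_{kj}D^jz_k,\qquad c_{kj}\in\mathbb R.$$

*Proof.* The field $\Bbbk$ is algebraically closed in $\mathbb R$. Let $T$ be a transcendence basis of $\mathbb R$ over $\Bbbk$. We first define $D$ on $\Bbbk(T)$, with $D=0$ on $\Bbbk$.

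If $T$ is infinite, index it as $(t_{i,j})$ with $j$ running through $\mathbb N$, and put $Dt_{i,j}=t_{i,j+1}$. Given a nonconstant rational function $\rho$, choose a variable $t_{i,j}$ on which it depends, with $j$ maximal. Then $D\rho$ has degree one in $t_{i,j+1}$, so $D\rho\ne0$.

If $T$ is finite, put $Dt_i=\gamma_it_i$, where the $\gamma_i\in\Bbbk$ are square roots of distinct primes. Distinct monomials are then eigenvectors with distinct eigenvalues. Suppose $D(P/Q)=0$ for coprime nonzero polynomials $P,Q$. Then $P$ divides $DP$ and $Q$ divides $DQ$. Comparison of degrees gives $DP=\gamma P$ and $DQ=\gamma Q$ with the same $\gamma\in\Bbbk$. Hence $P/Q\in\Bbbk$.

The derivation extends uniquely to the algebraic extension $\mathbb R$ of $\Bbbk(T)$. If $Da=0$, differentiation of the monic minimal equation of $a$ over $\Bbbk(T)$ shows that $D$ annihilates its coefficients. So $a$ is algebraic over $\Bbbk$, and $a\in\Bbbk$.

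For the second assertion we may assume $V\neq0$. Let $z^1,\dots,z^\nu$ be a basis of $V$, and put $a_k=(z^1_k,\dots,z^\nu_k)\in\mathbb R^\nu$. Let $W_j$ be the real span of all $D^ia_k$ with $i\le j$, where $D$ acts on coordinates. Then $W_0\ne0$ and $DW_j\subset W_{j+1}$.

Suppose $W_{j+1}=W_j$. The derivatives of the vectors of the reduced echelon basis of $W_j$ lie in $W_j$ and vanish in all pivot positions, so they are zero. Thus $W_j$ has a basis in $\Bbbk^\nu$. If $W_j\ne\mathbb R^\nu$, some nonzero $\kappa\in\Bbbk^\nu$ is orthogonal to all $a_k$. This means $\sum\kappa_iz^i=0$, which is impossible.

So the spaces $W_j$ increase strictly until they reach $\mathbb R^\nu$, and $W_{\nu-1}=\mathbb R^\nu$. Write $(\Lambda z^1,\dots,\Lambda z^\nu)=\sum_k\sum_{j<\nu}c_{kj}D^ja_k$. The required formula holds on the basis, and hence on $V$. ∎

We recall the facts needed from Boolean valued analysis; see [11] and [12, Part 2 and Appendix]. Fix a weak unit $\mathbf 1$ in $E$ and the corresponding multiplication. The space $Y$ is an order dense ideal in $E$. Write $[y]$ for the projection onto the band generated by $y$.

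Theorems of ZFC have truth value $I$ in the model $\mathbb V^{(\mathfrak B)}$, and an existential statement with truth value $I$ has a witness. By Gordon's theorem, $E$ is the descent of the field $\mathcal R$ of reals of the model. Here $b\le[\![y\le z]\!]$ is equivalent to $by\le bz$, and $[y]=[\![y\ne0]\!]$.

From now on $\Bbbk=\mathbb R^\wedge$. In the model this is a dense real closed subfield of $\mathcal R$. One has $[\![y\in\Bbbk]\!]=I$ exactly when $y$ is a *step element*, that is, a real multiple of $\mathbf 1$ on each member of some partition of unity. The space $Y$ is *locally one-dimensional* if all elements of $E$ are step elements. A band $bY$ has this property exactly when $b\le[\![\Bbbk=\mathcal R]\!]$. Discrete $K$-spaces are locally one-dimensional, while the Lebesgue spaces on $(0,1)$ are not.

A linear operator on $E$ is *local*, or band preserving, if it commutes with all $b\in\mathfrak B$. By Kusraev's representation [12, §2.1], the local operators are the descents of the $\Bbbk$-linear functions $\mathcal R\to\mathcal R$. A positive local operator is multiplication by an element of $E_+$.

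Finally, $\Omega=U^\wedge$ is a $\Bbbk$-convex subset of $X^\wedge$. Universal and existential quantifiers over $\Omega$ are evaluated as infima and suprema over $x\in U$. The operators $F,G_l,H_k,R$ induce functions $f,g_l,h_k,r$ on $\Omega$, with $[\![f(x^\wedge)=Fx]\!]=I$ and so on. These functions have the convexity properties required in Proposition 1. An element $e$ is a stratified bound exactly when $[\![f\ge e\text{ on }C]\!]=I$.

**2.** Consider the general program, and write $H=(H_1,\dots,H_m)$.

The constraints are *regular* if for every nonzero $b\in\mathfrak B$ there are a nonzero $c\le b$ and a point $x_0\in U$ with the following properties:

- $cRx_0=0$, and $c\le[G_lx_0]$ for all $l$;
- for every $x\in U$ there are $x'\in U$ and a number $t>0$ such that $c(Hx'-Hx_0)=-tc(Hx-Hx_0)$.

It suffices to have an admissible point $x_0$ in the relative algebraic interior of $U$ at which all $-G_lx_0$ are weak units. In particular, every consistent affine system on $U=X$ is regular.

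For $c$ and $x_0$ as in the definition, $c\le[\![x_0^\wedge\text{ is a regular point}]\!]$. These projections $c$ have supremum $I$. So regular constraints have a regular point in the model.

Put

$$\pi_k=\bigwedge_{x\in U}\big([Rx]\vee(I-[H_kx])\big)=[\![k\in J]\!].$$

This is the greatest projection for which

$$bRx=0\ \Longrightarrow\ b\pi_kH_kx=0\qquad(x\in U,\ b\in\mathfrak B). \tag{4}$$

It marks the band on which the $k$th affine constraint is in effect an equation. In particular, $\pi_k=I$ for $k\le p$.

Let $M$ be the set of tuples $\mu=(\varphi_1,\dots,\varphi_m,\beta_1,\dots,\beta_n)$ in which $\beta_l\in E_+$ and the $\varphi_k$ are local operators with $(I-\pi_k)\varphi_k\ge0$. The Lagrangian is

$$L(x,\mu)=Fx+\sum_k\varphi_kH_kx+\sum_l\beta_lG_lx .$$

**Theorem 1.** *If the constraints are regular, the following are equivalent for $e\in Y$.*

(i) *For some $\lambda\in E_+$ and local operators $\psi_k$, the operator $\lambda R+\sum_k|\psi_k\pi_kH_k|$ is a penalty for $e$.*

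(ii) *There is $\mu\in M$ such that $L(x,\mu)\ge e$ for all $x\in U$.*

(iii) *The element $e$ is a stratified bound.*

*The implications* (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) *hold without regularity. If $x^*$ is admissible and $e=Fx^*$, then $\mu$ satisfies* (ii) *exactly when $(x^*,\mu)$ is a saddle point of $L$ on $U\times M$.*

*Proof.* Assume (ii). The operator $(I-\pi_k)\varphi_k$ is multiplication by some $\alpha_k\in E_+$. Therefore

$$\varphi_kH_kx\le|\varphi_k\pi_kH_kx|+\alpha_kRx . \tag{5}$$

This gives (i) with $\psi_k=\varphi_k$ and $\lambda=\sum\alpha_k+\sum\beta_l$.

Assume (i). If $bRx=0$, then $b$ annihilates the value of the penalty at $x$, by (4) and locality. Hence (iii) holds.

Under (i), the hypothesis of Proposition 1(a) holds in the model. Under (iii) and regularity, the hypothesis of Proposition 1(b) holds there. In either case the model contains a scalar multiplier. Its descent belongs to $M$ because $I-\pi_k=[\![k\notin J]\!]$, and (1) at the points $x^\wedge$ gives (ii).

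If $x^*$ is admissible, then $\pi_kH_kx^*=0$. Hence $L(x^*,\mu')\le Fx^*=L(x^*,0)$ for all $\mu'\in M$. So the saddle point inequalities amount to $L(x,\mu)\ge Fx^*$ on $U$. ∎

If $R$ itself is a penalty, the last assertion of Proposition 1(a) gives multipliers with $\sum|\alpha_k|+\sum\beta_l\le\mathbf 1$. These are the multipliers of [1].

The criterion also has a subdifferential form. Suppose that the $H_k$ are affine on $X$, with linear parts $A_k$. Suppose that $F$ and the $G_l$ are convex on a convex set that contains $U$ and absorbs with respect to the admissible point $x^*$. By the sum rules [1, Propositions 1 and 2], applied in $E$, condition (ii) for $e=Fx^*$ becomes

$$0\in\partial_{x^*}(F)+\sum_k\varphi_k\circ A_k+\sum_l\partial_{x^*}(\beta_lG_l)+\partial_{x^*}(\delta_E(U)),\qquad\varphi_kH_kx^*=\beta_lG_lx^*=0,$$

where $\delta_E(U)$ is the indicator operator of $U$.

In some programs every solution is stratified. This is so if each $Rx$ is either zero or a weak unit. It is also so if the set of values of $(H,G_1,\dots,G_n,F)$ is closed under the operations $(v,v')\mapsto bv+(I-b)v'$. For regular programs of these kinds, Theorem 1 is a criterion for ordinary solutions.

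**3.** Consider now affine constraints of finite rank, as occur whenever $X$ is finite-dimensional.

Apply Proposition 2 in the model and take the descent. We obtain a local derivation $D$ of the algebra $E$ whose kernel consists of the step elements. We fix $D$ once and for all; it does not depend on the program. The construction of derivations of $E$ from a transcendence basis in the model is due to Kusraev; see [12, Part 3].

**Theorem 2.** *Let the constraints be regular, and let $H(U)$ lie in an affine subspace of $Y^m$ of finite dimension $d\ge1$. The following are equivalent for $e\in Y$.*

(i) *For some $\lambda\in E_+$, the operator*

$$\lambda\Big(R\vee\bigvee_{k=1}^m\bigvee_{j=0}^{d-1}|D^j\pi_kH_k|\Big)$$

*is a penalty for $e$.*

(ii) *There is $\mu\in M$ such that $L(x,\mu)\ge e$ on $U$ and*

$$\varphi_k=\sum_{j=0}^{d-1}c_{kj}D^j,\qquad c_{kj}\in E .$$

(iii) *The element $e$ is a stratified bound.*

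*If $Y$ is not locally one-dimensional and $d\ge2$, the order $d-1$ cannot be lowered in* (i) *or* (ii), *even for a linear objective and one linear equation on $\mathbb R^d$.*

*Proof.* The implication (ii) $\Rightarrow$ (i) follows from (5). The implication (i) $\Rightarrow$ (iii) follows from (4) and the locality of $D$.

Assume (iii). There are $v_0,\dots,v_d\in Y^m$ such that every $Hx-v_0$ is a real linear combination of $v_1,\dots,v_d$. So, in the model, $h(\Omega)$ lies in a $\Bbbk$-affine subspace of dimension at most $d$. Since $C\ne\varnothing$, the set $h_J(\Omega)$ contains $0$. Its $\Bbbk$-span $V$ therefore has dimension at most $d$.

Take a scalar multiplier from Proposition 1(b), and apply Proposition 2 to the function $z\mapsto\sum_{k\in J}\varphi_k(z_k)$ on $V$. This replaces the $\varphi_k$, $k\in J$, by differential operators of order at most $d-1$ without changing the left side of (1). The remaining $\varphi_k$ have order zero. Descent gives (ii).

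To prove sharpness, take $t\in E$ with $c=[\![t\notin\Bbbk]\!]\ne0$, and take $0<v\in cY$. Put $u=v(\mathbf 1+|t|)^{1-d}$, and define on $U=\mathbb R^d$

$$Ax=u\sum_{s=1}^dx_st^{s-1},\qquad F_ix=x_iv\quad(i=1,\dots,d).$$

Since $|ut^{s-1}|\le v$, these operators take values in $Y$. With truth value $c$, the element $t$ is transcendental over $\Bbbk$. Hence $[Ax]=[v]$ for every $x\ne0$. Thus $0$ is a stratified bound in each of the regular programs $Ax=0$, $F_ix\to\inf$.

Suppose that each of them has a multiplier $\sum_{j=0}^{d-2}c_{ij}D^j$. Its Lagrangian is linear and nonnegative, and hence zero. Therefore

$$\sum_{j=0}^{d-2}c_{ij}D^j(ut^{s-1})=-v\,\delta_{is}\qquad(i,s=1,\dots,d).$$

The left side is a product of a $d\times(d-1)$ matrix and a $(d-1)\times d$ matrix over the commutative ring $E$. Taking determinants gives $v^d=0$, which is false. So one of these programs has no multiplier of order at most $d-2$.

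Nor is $\lambda\bigvee_{j\le d-2}|D^jA|$ a penalty for $0$ in that program. Otherwise Proposition 1(a) with $\psi_k=0$, applied in the model to the equations $D^jAx=0$, $j\le d-2$, would produce such a multiplier. ∎

**4.** It remains to decide when a multiple of the residual is itself a penalty.

If $\lambda R$ is a penalty for $e$ and $\alpha=(\mathbf 1+\lambda)^{-1}$, then $\alpha F+R\ge\alpha e$. Multiplication by $\alpha$ is an injective operator between $0$ and $I$ on $Y$, and replacing $F$ by $\alpha F$ does not change the solutions. So, up to the scale of the objective, this is the penalty of [1].

**Theorem 3.** *Let the constraints be regular, and let $e\in Y$. Some $\lambda R$, $\lambda\in E_+$, is a penalty for $e$ if and only if*

$$\inf_{j\in\mathbb N}\ \sup_{x\in U}\ \big[(j^{-1}\mathbf 1-Rx)^+\big]\big((e-Fx)^+\wedge\mathbf 1\big)=0 . \tag{6}$$

*This holds for every stratified bound of every regular program with values in $Y$ if and only if $Y$ is locally one-dimensional.*

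*Proof.* Denote the supremum in (6) by $\omega_j$. If $\lambda R$ is a penalty for $e$, then $\omega_j\le\lambda/j$, and (6) follows.

Conversely, assume (6), and let $\varepsilon\in(0,1)$ be rational. The projection $b=\bigwedge_j[\![\omega_j\ge\varepsilon]\!]$ satisfies $\varepsilon b\mathbf 1\le\omega_j$ for all $j$, so $b=0$. Thus $\bigvee_j[\![\omega_j<\varepsilon]\!]=I$. In the model, $r(x)<1/j$ implies $\min\{(e-f(x))^+,1\}\le\omega_j$. Hence (2) holds there, and Proposition 1(c) supplies $\lambda$.

If $Y$ is locally one-dimensional, then $\Bbbk=\mathcal R$, and the first case of Proposition 1(c) applies to every stratified bound. Otherwise the proof of Theorem 2 with $d=2$ gives a regular program and a stratified bound for which no $\lambda R$ is a penalty. ∎

Under a stronger qualification, (6) is automatic in a much wider class of spaces. List all inequalities among the $G_l$, so that $p=m$. *Robinson's condition* (cf. [13]) requires that for all $z\in Y^m$ and $w\in Y^n$ there be $x\in U$ and a number $t>0$ such that

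$$Hx=tz,\qquad G_lx\le tw_l\quad(l\le n). \tag{7}$$

**Theorem 4.** *The following are equivalent for a $K$-space $Y$.*

(i) *In every program with values in $Y$ that satisfies Robinson's condition, every stratified bound has a penalty $\lambda R$ with $\lambda\in E_+$ and $\lambda Y\subset Y$.*

(ii) *Every universally complete band of $Y$ is locally one-dimensional.*

*If $Y$ is a Banach lattice, these assertions hold, and $\lambda$ can be taken to be a real number.*

*Proof.* Assume (ii), and let $e$ be a stratified bound of a program satisfying Robinson's condition. We first check regularity. Given $b\ne0$, take $0<u\in bY$ and $c=[u]$, and obtain $x_0$ from (7) with $z=0$ and $w_l=-u$. For $x\in U$, the required point $x'$ comes from (7) with $z=-Hx$.

Take $\mu$ from Theorem 1, and put $\Lambda(z,w)=\sum\varphi_kz_k+\sum\beta_lw_l$. For $x$ and $t$ as in (7),

$$t\Lambda(z,w)\ge L(x,\mu)-Fx\ge e-Fx .$$

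The same argument applies to $(-z,-w)$, so $\Lambda(z,w)$ lies between two elements of $Y$. Hence $\varphi_kY\subset Y$ and $\beta_lY\subset Y$.

We claim that every local operator $\varphi$ with $\varphi Y\subset Y$ is a multiplication. Automatic boundedness of this kind goes back to Abramovich, Veksler and Koldunov, McPolin and Wickstead, and de Pagter (see [12]); we include a short argument. Let $c$ be the truth value of the statement that $\varphi$ is not multiplication by $\varphi(1)$. Then $c\le[\![\Bbbk\ne\mathcal R]\!]$. Suppose $c\ne0$, and take $0<u\in cY$ and any $w\in[u]E_+$. The statement

$$\exists y\ \big(|y|\le u\ \text{ and }\ \varphi(y)\ge w\big)$$

has truth value $I$. Indeed, on $[u]$ the additive function $\varphi$ is unbounded above on $(-u,u)$, and on $I-[u]$ one can take $y=0$. A witness $y$ belongs to $Y$. Hence $\varphi y\in Y$, and so $w\in Y$. Thus the band $[u]Y=[u]E$ is universally complete. It is not locally one-dimensional, since $0\ne[u]\le c$. This contradicts (ii) and proves the claim.

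So $\varphi_k$ is multiplication by some $\alpha_k$ with $\alpha_kY\subset Y$. Assertion (i) holds with $\lambda=\sum|\alpha_k|+\sum\beta_l$.

Now suppose that (ii) fails, so that some band $bY=bE$ contains an element $y$ that is not a step element. Take $U=X=Y$, the single equation $x=0$, and the objective $Fx=bDx\in Y$. Robinson's condition holds, and $0$ is a stratified bound because $D$ is local. If $\lambda R$ were a penalty for $0$, we would have $|Dx|\le\lambda|x|$ on $bE$. For each $\varepsilon>0$ there is a step element $s\in bE$ with $|y-s|\le\varepsilon\mathbf 1$. Then $|Dy|=|D(y-s)|\le\varepsilon\lambda$. It follows that $Dy=0$, contrary to the choice of $y$. So (i) fails.

Finally, let $Y$ be a Banach lattice. An infinite-dimensional band contains a disjoint sequence of positive elements $u_j$ with $\|u_j\|=j$, and this sequence has no upper bound. So all universally complete bands are finite-dimensional, and (ii) holds. Multiplication by $\lambda$ is a positive operator on $Y$, and therefore has finite norm $\tau$. If $\lambda\not\le\tau\mathbf 1$, then $b\lambda\ge\tau'b\mathbf 1$ for some $b\ne0$ and $\tau'>\tau$. This gives $\|\lambda y\|\ge\tau'\|y\|$ for $0<y\in bY$, which is impossible. Hence $\lambda\le\tau\mathbf 1$, and $\tau R$ is a penalty for $e$. ∎

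In particular, for a Dedekind complete Banach lattice, Robinson's condition is a sufficient condition of the kind sought in [1]: every stratified solution minimizes $F+\tau R$ on $U$ for some number $\tau$, with no continuity assumed of the data. The example in $L^\infty(0,1)$ at the beginning of this note shows that regularity alone does not suffice for this conclusion.
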